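# Sharp Existence Criteria for Potential and Monotone Weakly Homogeneous Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known existence theorems for a weakly homogeneous generalized variational inequality GVI$(f,g,K)$ require a nonzero index or an injective leading term of $g$. We ask whether a potential or the monotonicity of $f$ can replace these requirements. We assume that $K\subseteq\mathbb R^n$ has nonempty interior and that the recession problem has only the zero solution.

For potential maps and $n\ge3$, we prove that one oblique boundary point on each component of $g^{-1}(\operatorname{int}K)$ removes every advantage of having a potential: solvability for all gradient lower-order terms then forces some component to have nonzero index. Here $g^{-1}(\partial K)$ is assumed nowhere dense and the components finite in number. For a smooth compact $K$ and a smooth $g$ transversal to $\partial K$, this leads to a complete classification.

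Monotonicity behaves differently. Let $n\ge2$ and let $g$ be semialgebraic, with finite fibers and a leading term vanishing only at zero. We give a necessary and sufficient condition for solvability for all $f$ monotone with respect to $g$, and it can hold when every index is zero. For polynomial $g$ of degree at least two whose leading term has no nonzero complex root, and for almost every linear term, the condition is simply $K\subseteq g(\mathbb R^n)$.

**Keywords** Weakly homogeneous map · Generalized variational inequality · Potential map · Monotonicity · Degree theory

**Mathematics Subject Classification** 90C33 · 47H11 · 47H05 · 37B30

## 1 Introduction

The existence theory of the variational inequality (VI) has three main sources. One is topological and includes the Hartman–Stampacchia theorem [6] and degree theory [3]. Another is variational: if the map is a gradient, then minimization and minimax arguments produce solutions. The third is monotonicity [14].

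The generalized variational inequality (GVI) of Noor [15] imposes the constraint on an image $g(x)$ instead of on $x$; see [19] for a recent use in equilibrium seeking. Existence results for GVIs typically assume that $g$ is injective or has a related structural property [10,12,16,21].

Extending the work of Gowda [4] on polynomial complementarity problems, Gowda and Sossa [5] proved that a weakly homogeneous VI is solvable if its recession problem has only the zero solution and has nonzero index. Copositive problems were studied further in [13]. Zheng, Huang and Bai [23] carried this theory over to the weakly homogeneous GVI (WHGVI). Their basic theorem assumes a nonzero index. Their Harker–Pang, Hartman–Stampacchia and copositivity theorems assume that the leading term $g^\infty$ is injective.

All of these results draw on the first source, and they leave open what the other two can give when the index vanishes. We address this question for sets $K$ with nonempty interior and recession problems with only the zero solution. Call the components of $g^{-1}(\operatorname{int}K)$ *chambers*. The index of [23] is a sum of indices of chambers. By Hopf's theorem, solvability for all continuous lower-order terms of $f$ means that some chamber has nonzero index. We measure our results against this baseline.

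(I) Solvability for all *gradient* lower-order terms is equivalent to a dynamical property: every admissible field of feasible directions has a bounded complete orbit in the feasible set (Theorem 3.1).

(II) Let $n\ge3$, let $g^{-1}(\partial K)$ be nowhere dense, and let there be finitely many chambers. Suppose that each chamber has one regular boundary point at which its normal is not parallel to the corresponding normal of $K$. Then potentials give nothing beyond the indices (Theorem 3.2). Thus a condition at a single point of each chamber rules out every minimization or linking theorem that would hold for all lower-order terms and go beyond degree theory. For smooth compact $K$ and smooth transversal $g$, we determine all the exceptions (Theorem 3.3). The result also applies to ordinary VIs arising from zero-sum games with a shared constraint (Corollary 3.2).

(III) Let $g$ be semialgebraic with finite fibers, and let $g^\infty$ vanish only at zero. Then all problems that are monotone with respect to $g$ are solvable if and only if $g$ does not tear $K$ along a hypersurface (Theorem 3.4). No index enters. For polynomial $g$ of degree at least two, with a nonsingular leading term and almost any linear term, it is necessary and sufficient that the range of $g$ contain $K$ (Corollary 3.3).

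Several of our tools come from other fields. The duality between Lyapunov functions and invariant sets behind (I) goes back to Conley [2] and Sullivan [20]. Laudenbach and Sikorav [11] and Polterovich [17] showed that the displacement of non-Lagrangian submanifolds meets only a topological obstruction. Their theorem is the closest analogue of (II) known to us, although it concerns closed submanifolds and Hamiltonian flows. Disjoint transversal discs meeting all orbits are a device of Wilson [22]. The first step in (III) adapts the fact that a monotone operator is single-valued wherever it is lower semicontinuous [9]. The main new construction, in Proposition 3.1, connects all these discs to one boundary point and cuts the feasible set there.

Section 2 fixes notation and quotes the results we need. Sections 3.1, 3.2 and 3.3 prove (I), (II) and (III), and Section 4 records what remains open.

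## 2 Preliminaries

We work in $\mathbb R^n$ with $n\ge2$. Smooth means $C^\infty$, and $\mathbb B_R$ is the open ball of radius $R$ about $0$. The set $K$ is always closed and convex, with $\operatorname{int}K\ne\emptyset$. We write $K^\infty$ for its recession cone, $N_K(y)$ for its normal cone at $y$, and $\Pi_K$ for the projection onto $K$.

For continuous $f,g:\mathbb R^n\to\mathbb R^n$, the problem GVI$(f,g,K)$ asks for $x$ such that
$$g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\forall y\in K.$$
Its solution set SOL$(f,g,K)$ is the zero set of the natural map $(f,g)^{nat}_K:=g-\Pi_K(g-f)$. When $g$ is the identity, we write VI$(f,K)$ and SOL$(f,K)$. We set
$$X:=g^{-1}(K),\qquad A:=g^{-1}(\partial K),$$
so that the chambers are the components of the open set $X\setminus A$.

A continuous map $f$ is *weakly homogeneous* of degree $\delta>0$ if $f(x)=f^\infty(x)+o(\|x\|^\delta)$ as $\|x\|\to\infty$, where the *leading term* $f^\infty$ is continuous and positively homogeneous of degree $\delta$.

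**Lemma 2.1** [23, proof of Theorem 3.1] *Let $f,g$ be weakly homogeneous with* SOL$(f^\infty,g^\infty,K^\infty)=\{0\}$. *Then, for all large $R$,*
$$\deg\big((f,g)^{nat}_K,\mathbb B_R,0\big)=\operatorname{ind}\big((f^\infty,g^\infty)^{nat}_{K^\infty},0\big).$$

**Lemma 2.2** [3, Proposition 2.2.3] *Let $T:K\to\mathbb R^n$ be continuous. If $\{y\in K:\langle T(y),y-y_0\rangle<0\}$ is bounded for some $y_0\in K$, then* VI$(T,K)$ *has a solution.*

**Lemma 2.3** (Hopf; see [8, Chapter 5]) *Let $V\subseteq\mathbb R^n$ be open and connected. A smooth vector field on $V$ with compact zero set and degree zero can be changed on a compact subset of $V$ into a smooth field without zeros.*

**Lemma 2.4** (Hardt triviality; see [1, Chapter 9]) *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous and semialgebraic with finite fibers, and let $\Sigma\subseteq\mathbb R^n$ be semialgebraic. Then $\mathbb R^n$ has a finite partition into connected smooth semialgebraic submanifolds, called strata, each contained in or disjoint from $\Sigma$, such that $g$ is a trivial covering with finitely many sheets (possibly none) over each stratum.*

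We also use general position and the homogeneity of connected manifolds [8], and the dimension theory of semialgebraic sets [1].

## 3 Existence of Solutions Beyond the Index

In Sections 3.1 and 3.2 we assume:

**(H)** The map $g$ is weakly homogeneous of degree $\delta_2>0$, the map $f^\infty$ is continuous and positively homogeneous of degree $\delta_1>0$, and SOL$(f^\infty,g^\infty,K^\infty)=\{0\}$.

### 3.1 A Dynamical Criterion

For $x\in X$, define the open convex cone
$$\mathcal C(x):=\{v: g(x)+\tau v\in\operatorname{int}K\text{ for some }\tau>0\}.$$
It equals $\mathbb R^n$ for $x\notin A$, and it omits $0$ for $x\in A$. The set $\{(x,v):v\in\mathcal C(x)\}$ is open in $X\times\mathbb R^n$. For $x\in X$,
$$x\notin\mathrm{SOL}(f,g,K)\iff\langle f(x),v\rangle<0\ \text{ for some }v\in\mathcal C(x).\tag{1}$$

**Lemma 3.1** *There are $c,R_0>0$ such that each $x\in X$ with $\|x\|\ge R_0$ admits a unit vector $v\in\mathcal C(x)$ with $\langle f^\infty(x),v\rangle<-c\|x\|^{\delta_1}$. Consequently, if $f$ has leading term $f^\infty$, then the sets* SOL$(f+q,g,K)$ *are compact, and they are uniformly bounded for bounded $q$.*

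*Proof* Otherwise there are $x_k\in X$ with $\|x_k\|\to\infty$, $x_k/\|x_k\|\to\bar x$ and
$$\langle f^\infty(x_k),y-g(x_k)\rangle\ge-\tfrac1k\|x_k\|^{\delta_1}\|y-g(x_k)\|\quad\forall y\in K.$$
Take $y=y_0+\|x_k\|^{\delta_2}z$ with $y_0\in K$ and $z\in K^\infty$, and divide by $\|x_k\|^{\delta_1+\delta_2}$. In the limit, $\langle f^\infty(\bar x),z-g^\infty(\bar x)\rangle\ge0$. Since $g^\infty(\bar x)\in K^\infty$, this contradicts (H). The last assertion follows from (1). □

**Definition 3.1** A bounded smooth vector field $u$ on $\mathbb R^n$ is *admissible* if $u(x)\in\mathcal C(x)$ for all $x\in X$ and, for some $c>0$,
$$\langle f^\infty(x),u(x)\rangle\le-c\|x\|^{\delta_1}\quad\text{for all }x\in X\text{ of large norm}.$$
We write $\Phi_t$ for its flow. A *trapped orbit* is a bounded orbit $\{\Phi_t(x):t\in\mathbb R\}$ contained in $X$.

Admissible fields exist, by Lemma 3.1 and a partition of unity, and they form a convex set. The zeros of such a field in $X$ form a compact set disjoint from $A$. Hence the *index of a chamber* $V$,
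$$\operatorname{ind}V:=\deg(-u,V\cap\mathbb B_R,0)\qquad(R\text{ large}),$$
does not depend on $u$, and it vanishes for all but finitely many $V$. If $X$ is compact, then $\operatorname{ind}V=\deg(g,V,y_0)$ for any $y_0\in\operatorname{int}K$. Moreover,
$$\sum_V\operatorname{ind}V=\operatorname{ind}\big((f^\infty,g^\infty)^{nat}_{K^\infty},0\big).\tag{2}$$

To prove (2), fix a large $R$ and choose $\varepsilon>0$ with $g+\varepsilon u\in K$ on $X\cap\operatorname{cl}\mathbb B_R$. Join $N:=(f^\infty,g)^{nat}_K$ linearly to $g-\Pi_K(g+\varepsilon u)$. The zeros of this homotopy in $\operatorname{cl}\mathbb B_R$ lie in $X$, where it equals $(1-t)N-t\varepsilon u$. On $X\cap\partial\mathbb B_R$ we have $\langle f^\infty,N\rangle\ge\|N\|^2>0$ and $\langle f^\infty,u\rangle<0$, so there are no zeros there. Now (2) follows from Lemma 2.1 and the additivity of the degree.

**Lemma 3.2** *Let $f^\infty=\nabla\varphi^\infty$. Let $u$ be admissible, with $\|u\|\le M$ and $\langle f^\infty,u\rangle\le-1$ on $X\setminus\mathbb B_R$. Put $R':=R+M\operatorname{osc}_{\operatorname{cl}\mathbb B_R}\varphi^\infty$. Then every orbit segment in $X$ with both ends in $\operatorname{cl}\mathbb B_R$ lies in $\operatorname{cl}\mathbb B_{R'}$. The union of the trapped orbits is a compact subset of $\operatorname{cl}\mathbb B_{R'}$.*

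*Proof* During an excursion outside $\mathbb B_R$, the function $\varphi^\infty$ decreases at rate at least one. So the excursion lasts at most $\operatorname{osc}_{\operatorname{cl}\mathbb B_R}\varphi^\infty$, which gives the first claim.

Since $\varphi^\infty$ is bounded on a trapped orbit, that orbit visits $\mathbb B_R$ at arbitrarily large positive and negative times. The union of the trapped orbits is therefore the compact set $\{x:\Phi_t(x)\in X\cap\operatorname{cl}\mathbb B_{R'}\ \forall t\}$. □

Part (i) of the next theorem is Hopf's theorem in the present language. We include it for comparison.

**Theorem 3.1** *Assume* (H).

(i) *The following are equivalent: some $f$ with leading term $f^\infty$ has* SOL$(f,g,K)=\emptyset$; *some admissible field has no zero in $X$; every chamber has index zero.*

(ii) *If $f^\infty=\nabla\varphi^\infty$, the following are equivalent: some gradient map $f$ with leading term $f^\infty$ has* SOL$(f,g,K)=\emptyset$; *some admissible field has no trapped orbit;* SOL$(\nabla\varphi^\infty+\nabla\psi,g,K)=\emptyset$ *for some $\psi\in C_c^\infty(\mathbb R^n)$.*

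*Proof* Suppose that $f$ has leading term $f^\infty$ and no solution. By (1), Lemma 3.1 and a partition of unity, there is an admissible $u$ with $\langle f,u\rangle<0$ on $X$. This field has no zero in $X$. If $f=\nabla\varphi$, then $\varphi$ would decrease at a uniform rate along any trapped orbit while remaining bounded. So there is no trapped orbit.

(i) By Lemma 2.3, an admissible field without zeros in $X$ exists exactly when all chambers have index zero. Given such a field, put $f:=\zeta f^\infty-(1-\zeta)u$. Here $\zeta:\mathbb R^n\to[0,1]$ is continuous, vanishes on a large ball and equals $1$ outside a larger one. Then $\langle f,u\rangle<0$ on $X$, so there is no solution.

(ii) It remains to construct $\psi$ from an admissible $u$ without trapped orbits. Choose a smooth function $a$ such that $a\ge\langle f^\infty,u\rangle$ on $X$ and $a+1$ has compact support. Choose smooth functions $0\le\zeta_1\le\zeta_2\le\cdots$ with compact supports in $\mathbb R^n\setminus X$ that converge to $1$ on that set. Put $a_k:=a-k\zeta_k$. We claim that, for some $k$,
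$$\frac1k\int_0^k a_k(\Phi_t(x))\,dt<0\quad\forall x\in\mathbb R^n.\tag{3}$$

Suppose instead that (3) fails at a point $x_k$ for every $k$. Let $\mu_k$ be the normalized occupation measure of the orbit of $x_k$ on $[0,k]$. A subsequence converges vaguely to an invariant measure $\mu$ of mass at most one. For $j\le k$ we have $\int(a_j+1)\,d\mu_k\ge1$, and hence
$$\int(a+1)\,d\mu-j\int\zeta_j\,d\mu\ge1\quad\forall j.$$
Thus $\mu\ne0$, and its support is an invariant subset of $X$.

By Poincaré's recurrence theorem, the support contains a recurrent point. With $R$ as in Lemma 3.2, its orbit visits $\mathbb B_R$ at arbitrarily large times, since otherwise $\varphi^\infty\to-\infty$ along it. Its forward orbit is therefore bounded, and its $\omega$-limit set contains a trapped orbit. This contradiction proves (3).

Now define
$$\psi(x):=\frac1k\int_0^k(k-t)\,(a_k+1)(\Phi_t(x))\,dt.$$
This function is smooth, and it has compact support because $u$ is bounded. Integration by parts shows that $a_k+\langle\nabla\psi,u\rangle$ equals the left side of (3). On $X$ we have $a_k=a\ge\langle f^\infty,u\rangle$, so $\langle\nabla\varphi^\infty+\nabla\psi,u\rangle<0$ there. By (1), there is no solution. □

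### 3.2 Results for Potential Maps

In this subsection $f^\infty=\nabla\varphi^\infty$.

**Definition 3.2** A point $p\in\partial V$ is an *oblique point* of the chamber $V$ if $g$ is $C^1$ near $p$, the cone $N_K(g(p))$ is a ray $\mathbb R_+\nu$, and the vectors $\nu$ and $Dg(p)^\top\nu$ are linearly independent.

The vector $Dg(p)^\top\nu$ is the outer normal of $X$ at $p$. So the definition says that, at this one point, the GVI differs from the stationarity condition for an extremum over $X$.

**Theorem 3.2** *Let $n\ge3$ and let* (H) *hold. Suppose that $A$ is nowhere dense, that there are finitely many chambers, and that each chamber has an oblique point. Then the following are equivalent:*

(a) *some chamber has nonzero index;*

(b) SOL$(f,g,K)$ *is nonempty and compact for every $f$ with leading term $\nabla\varphi^\infty$;*

(c) SOL$(\nabla\varphi^\infty+\nabla\psi,g,K)\ne\emptyset$ *for every $\psi\in C_c^\infty(\mathbb R^n)$.*

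By Theorem 3.1, only (c)⇒(a) needs proof, and it follows from Proposition 3.1 below with $P=X$.

A *transversal disc* for $u$ is a smoothly embedded closed $(n-1)$-ball to which $u$ is nowhere tangent. Near any compact subset of a transversal hypersurface, the map $(t,s)\mapsto\Phi_t(s)$ with small $|t|$ gives coordinates in which $u=\partial_t$. We call such a coordinate domain a *flow box*.

**Lemma 3.3** (cf. [22]) *Let finitely many transversal discs in an open set $O$ be given, and let $F$ be a finite set. There are finitely many pairwise disjoint transversal discs in $O\setminus F$ whose union meets every orbit that meets a given disc.*

*Proof* Treat the given discs $D$ one at a time. Enlarge $D$ slightly and take a flow box over it inside $O$. The orbit of a point $s\in D$ meets $F$ and the discs already constructed only at isolated times. Hence a small closed disc around $s$, moved by the flow, misses them for an open interval of small times. Cover $D$ by finitely many such small discs and move them by pairwise distinct times. □

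**Proposition 3.1** *Let $n\ge3$, let $A$ be nowhere dense, and let $P$ be open and closed in $X$. Suppose that $P$ contains finitely many chambers, each with index zero and with an oblique point. Then some admissible field has no trapped orbit in $P$.*

*Proof* **Step 1: a field without zeros in $P$, constant near the oblique points.**

Fix an oblique point $p$ of each chamber $V\subseteq P$. Choose orthonormal coordinates $x=(x',x_n)$ centered at $p$, such that $e_n$ is a positive multiple of $-Dg(p)^\top\nu$ and $\langle\nu,e_1\rangle<0$. This is possible by linear independence. Then $e_1\in\mathcal C(p)$. By openness, there is $\theta\in(0,1/100)$ such that
$$e_1+\alpha e_n\in\mathcal C(x)\quad\text{for }|\alpha|\le2\theta\text{ and }x\in X\text{ near }p.\tag{4}$$

The gauge of $K$ about an interior point is convex and has a single subgradient at $g(p)$. So its composition with $g$ is strictly differentiable at $p$, with gradient a negative multiple of $e_n$. Therefore, near $p$,
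$$X=\{x_n\ge d(x')\},\qquad V=\{x_n>d(x')\},\qquad A=\{x_n=d(x')\},\tag{5}$$
where $d(0)=0$ and $d$ is $\theta$-Lipschitz.

Using cutoff functions, we obtain an admissible $u$ that equals the corresponding $e_1$ near each chosen point $p$. By Lemma 2.3, we may also assume that $u$ has no zero in $P$.

**Step 2: removing the trapped orbits contained in $A\cap P$.**

Choose $R$ and $M$ such that $\|u\|\le M-1$ and $\langle f^\infty,u\rangle\le-2$ on $X\setminus\mathbb B_R$. Let $R'$ be as in Lemma 3.2. Put $L:=A\cap P\cap\operatorname{cl}\mathbb B_{R'}$, and let $L^+$ be a compact neighborhood of $L$ on which $u\ne0$.

By compactness and Lemma 3.3, finitely many disjoint transversal discs meet the orbits of all points of $L^+$ and avoid the points $p$. Take disjoint flow boxes $(-\eta,\eta)\times D'$ over slight enlargements $D'\subseteq\mathbb R^{n-1}$ of these discs $D$. We may assume that their closures are compact and avoid the points $p$.

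In each box, cover $D$ by the cubes $Q$ of a grid of small side $\sigma$ that meet $D$. Color the cubes with $m=m(n)$ colors, so that distinct cubes of one color are more than $4n\sigma$ apart. Divide $(-\eta,\eta)$ into $m$ equal slots, one for each color. For each $Q$, make the following choices.

- Since $A$ is nowhere dense, there is $(t_Q,s_Q)\notin A$ with $s_Q\in Q$ and with $t_Q$ in the middle third of the slot of $Q$.
- Let $h_Q$ be a radial diffeomorphism centered at $s_Q$, equal to the identity outside the ball of radius $2n\sigma$. Let it contract $Q$ so strongly that $\{t_Q\}\times h_Q(Q)$ misses $A$.
- Let $\lambda_Q:\mathbb R\to[0,1]$ be smooth and supported inside that slot, with $\lambda_Q(t_Q)=1$ and with $|\lambda_Q'|$ bounded independently of $Q$ and $\sigma$.

Define
$$\chi(t,s):=\Big(t,\ s+\sum_Q\lambda_Q(t)\,(h_Q(s)-s)\Big)$$
in the boxes, and let $\chi$ be the identity elsewhere. The summands have disjoint supports, and a convex combination of radial profiles with positive derivative again has positive derivative. So $\chi$ is a diffeomorphism.

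Both $\chi-\mathrm{id}$ and $\chi_*u-u$ are uniformly $O(\sigma)$, because $\chi_*\partial_t$ involves only the $t$-derivative of $\chi$. Hence, for small $\sigma$, the field $\chi_*u$ is admissible and satisfies the hypotheses of Lemma 3.2 with the same $R$ and $M$, and $\chi^{-1}(L)\subseteq L^+$.

Suppose that a trapped orbit $\gamma$ of $\chi_*u$ lies in $A\cap P$. Then $\gamma\subseteq L$. So the $u$-orbit $\chi^{-1}(\gamma)$ lies in $L^+$ and meets a disc $D$, at a point $s$ of some cube $Q$. But then $\gamma$ contains $(t_Q,h_Q(s))\notin A$, a contradiction.

We replace $u$ by $\chi_*u$. The properties obtained in Step 1 persist.

**Step 3: leading all trapped orbits past the oblique points.**

Every trapped orbit in $P$ now meets a chamber. By Lemmas 3.2 and 3.3, there are finitely many disjoint transversal discs, each inside a chamber, whose union meets all these orbits.

Fix a chamber $V\subseteq P$ and let $D_1,\dots,D_l$ be its discs. Choose $r>0$ so small that (4), (5) and $u=e_1$ hold on the cube $\|x\|_\infty\le2r$ around $p$. We also require that this cube miss all the discs and the cubes of the other chambers. Put
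$$D_0:=\{x_1=0,\ \|x\|\le r\},\qquad G:=\{x_1=0,\ \|x-\tfrac r{10}e_n\|<\tfrac r{100}\}\subseteq D_0\cap V.$$

The set $V\setminus(D_0\cup\dots\cup D_l)$ is connected, since paths can be diverted around each disc. For each $i\ge1$, join a point of the rim of $D_0$ near $re_n$ to the rim of $D_i$ by a smooth arc whose interior lies in this set. Near its ends, let the arc run radially in slight enlargements of the two discs.

Since $n\ge3$, general position makes the arcs embedded and pairwise disjoint. It also makes them nowhere tangent to $u$, because tangency is a condition of codimension $n-1\ge2$.

Let $\Gamma$ be the union of $D_0,\dots,D_l$ and the arcs. Near each point of $\Gamma$ there is a smooth function $h$ that vanishes on $\Gamma$ and satisfies $\langle\nabla h,u\rangle>0$ on $\Gamma$. A partition of unity preserves both properties. Hence $\Gamma$ lies in a smooth hypersurface $S$ transversal to $u$.

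The sets $G,D_1,\dots,D_l$ lie in one component $S^+$ of $S\cap V$, and $G$ is open in $S^+$. By shrinking the discs and moving their centers, we obtain a compactly supported isotopy $\rho_\tau$ of $S^+$ with $\rho_0=\mathrm{id}$ and $\rho_1(D_1\cup\dots\cup D_l)\subseteq G$. Extend it to $S$ by the identity.

Take a flow box $|t|<2\eta$, with a new small $\eta<r$, over a neighborhood in $S$ of the union of $D_0$ and the support of the isotopy. Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $(-2\eta,2\eta)$ and equal to $1$ on $[-\eta,\eta]$. For small $\eta$, the diffeomorphism
$$\chi_1(t,s):=(t,\rho_{\beta(t)}(s))$$
has compact support in $V$. Since $\mathcal C(x)=\mathbb R^n$ on $V$, the field $(\chi_1)_*u$ is admissible.

We make this change in every chamber of $P$ and call the result $u$ again. It has two properties:

- every trapped orbit in $P$ meets one of the sets $G$;
- $u=e_1$ on each slab $Z:=\{s+te_1:s\in D_0,\ |t|<\eta\}$, because $\beta$ is constant there.

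**Step 4: cutting at the oblique points.**

Fix a chamber again. Choose a smooth function $b(x')$ with values in $[0,1]$, supported in $\{|x_1|<\eta,\ \|x'\|<r/4\}$ and equal to $1$ on $\{x_1=0,\ \|x'\|\le r/100\}$. Choose $\Lambda>0$ with $r\|\partial_1b\|_\infty\le\theta\sqrt\Lambda$.

For small $\kappa\in(0,r/400)$, there is a smooth $\omega:\mathbb R\to[0,r/2]$, supported in $(-3r/4,3r/4)$, such that
$$\omega'>-1\ \text{ on }\mathbb R,\qquad \omega\ge r/5\ \text{ and }\ \omega'\ge\Lambda\ \text{ on }[-\kappa,\kappa].$$
By mollification, choose a smooth $\tilde d$ with $|\tilde d-d|\le\kappa$ and $|\partial_1\tilde d|\le\theta$ on $\|x'\|\le r$. Define
$$\Psi(x):=x+b(x')^2\,\omega\big(x_n-\tilde d(x')\big)\,e_n.$$

Since $\partial_n\Psi_n=1+b^2\omega'>0$, this is a diffeomorphism, and it is supported in $Z$. It moves points upward, so $\Psi(X)\subseteq X$ by (5). If $x\in X\cap Z$ and $b(x')=1$, then $x_n-\tilde d(x')\ge-\kappa$, and so
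$$\Psi_n(x)\ge\tilde d(x')-\kappa+\omega(-\kappa)\ge\tfrac r5-\tfrac r{100}.$$
Points of $G$ have $x_n<0.11r$. Therefore
$$\Psi(P)\subseteq P\setminus G.\tag{6}$$

Let $\hat u:=(D\Psi)^{-1}(u\circ\Psi)$. Outside $Z$ we have $\hat u=u$. In $Z$ we have $\hat u=e_1-(\partial_1\Psi_n/\partial_n\Psi_n)e_n$. At points of $A\cap Z$ we have $|x_n-\tilde d|\le\kappa$, hence $\omega'\ge\Lambda$, and
$$\left|\frac{\partial_1\Psi_n}{\partial_n\Psi_n}\right|=\frac{|2b\,\omega\,\partial_1b-b^2\omega'\,\partial_1\tilde d|}{1+b^2\omega'}\le\frac{r\|\partial_1b\|_\infty}{\sqrt\Lambda}+\theta\le2\theta.$$
By (4), the field $\hat u$ is admissible.

Make this change for all chambers of $P$ at once; the slabs are disjoint. The resulting $\Psi$ would map a trapped orbit of $\hat u$ in $P$ onto a trapped orbit of $u$ in $P$ that, by (6), avoids every $G$. Step 3 shows that there is no such orbit. □

We next classify the smooth compact case. Let $K$ be compact with smooth boundary and outer unit normal $\nu$. Let $g$ be smooth and *transversal* to $\partial K$, that is, $Dg(x)^\top\nu(g(x))\ne0$ on $A$. Under (H), the set $X$ is then a compact manifold with boundary $A$, and its components are the closures of the chambers.

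Call a chamber $V$ *normal* if it has no oblique point. Then $Dg^\top\nu=\lambda\nu$ on $\partial V$ with $\lambda\ne0$. So $\partial V$ splits into the closed sets $\partial_+V$ and $\partial_-V$ on which $\lambda>0$ and $\lambda<0$, respectively. Call a normal chamber a *product* if some diffeomorphism $\partial_+V\times[0,1]\to\operatorname{cl}V$ maps the two ends onto $\partial_+V$ and $\partial_-V$.

**Theorem 3.3** *Let $n\ge3$, let $K$ be compact with smooth boundary, and let $y_0\in\operatorname{int}K$. Let $g$ be smooth, weakly homogeneous and transversal to $\partial K$, with $g^\infty$ vanishing only at $0$. Then* GVI$(\nabla\varphi,g,K)$ *is solvable for every $C^1$ function $\varphi$ if and only if some chamber $V$ satisfies one of the following:*

(a) $\deg(g,V,y_0)\ne0$;

(b) *$V$ is normal and is not a product.*

*The same criterion holds when $\varphi$ ranges over all polynomials.*

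*Proof* Here (H) holds for every $\varphi^\infty$, and only the values of $\varphi$ near the compact set $X$ matter. By Theorem 3.1(ii), solvability fails for some $\varphi$ exactly when some admissible field has no trapped orbit. Admissible fields can be chosen independently on the components of $X$, so we examine each chamber $V$ separately.

If (a) holds, then every admissible field has a zero in $V$. If $V$ has degree zero and an oblique point, then Proposition 3.1 applies with $P=\operatorname{cl}V$.

Suppose that $V$ is normal. Admissibility on $\operatorname{cl}V$ then means that $u$ points strictly inward on $\partial_+V$ and strictly outward on $\partial_-V$. If $V$ is a product, the field along the factor $[0,1]$ has this property and has no trapped orbit.

Conversely, suppose that such a field has no trapped orbit in $\operatorname{cl}V$. Then no half-orbit stays in $\operatorname{cl}V$, since its limit set would contain a trapped orbit. So each point lies on a unique orbit segment from $\partial_+V$ to $\partial_-V$. The transit time is smooth by transversality, and rescaling it to $1$ gives the product structure.

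Finally, the inequality $\langle\nabla\varphi,u\rangle<0$ on $X$ survives $C^1$ approximation of $\varphi$ by polynomials. □

**Remark 3.1** If $V$ is normal and $\partial_-V=\emptyset$, then a minimizer of $\varphi$ on $\operatorname{cl}V$ is a solution. The other cases of (b) correspond to maximization and to Morse theory on a cobordism. Theorem 3.3 shows that, in its setting, these mechanisms and the degree are the only ones.

For polynomial problems over polyhedra, obliqueness can be read off from the data.

**Corollary 3.1** *Let $n\ge3$ and let* (H) *hold. Let $K=\{y:\langle a_j,y\rangle\le b_j,\ j=1,\dots,m\}$, and let $g$ be polynomial with $X\ne\mathbb R^n$. Put $h_j:=\langle a_j,g\rangle-b_j$. Suppose that the gradients of the active $h_j$ are linearly independent at each point of $X$, and that no $h_j$ has a factor of the form $\langle a_j,x\rangle-c$ with $c\in\mathbb R$. Then* (a), (b) *and* (c) *of Theorem 3.2 are equivalent.*

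*Proof* The set $A$ is nowhere dense, and there are finitely many chambers by semialgebraicity. By linear independence, the boundary of each chamber contains a connected open piece of some hypersurface $\{h_j=0\}$ on which no other constraint is active. If this piece has no oblique point, then $\nabla h_j$ is parallel to $a_j$ on it. The piece is then open in a hyperplane $\langle a_j,x\rangle=c$, so $\langle a_j,x\rangle-c$ divides $h_j$. This is excluded, and Theorem 3.2 applies. □

Linear maps $g$ give a result on ordinary VIs.

**Corollary 3.2** *Let $n\ge3$, let $B$ be an invertible matrix, and let* SOL$(B\nabla\varphi^\infty,K^\infty)=\{0\}$. *Suppose that, at some boundary point of $K$, the normal cone is a ray not spanned by an eigenvector of $B$. Then* VI$(B\nabla(\varphi^\infty+\psi),K)$ *is solvable for every $\psi\in C_c^\infty(\mathbb R^n)$ if and only if the natural map of* VI$(B\nabla\varphi^\infty,K^\infty)$ *has nonzero index at $0$.*

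*Proof* The problem VI$(Bf,K)$ is GVI$(f,g,B^\top K)$ with $g(x)=B^\top x$, and its only chamber is $\operatorname{int}K$. If $N_K(p)=\mathbb R_+\nu$, then $B^\top K$ has the normal $B^{-1}\nu$ at $g(p)$, and $Dg^\top B^{-1}\nu=\nu$. So the chamber has an oblique point.

By Theorem 3.2, the stated property is equivalent to the solvability of VI$(F,K)$ for all $F$ with leading term $B\nabla\varphi^\infty$. Now apply Theorem 3.1(i) and (2) to this VI. □

**Remark 3.2** For $B=\operatorname{diag}(I,-I)$, the problem VI$(B\nabla\varphi,K)$ is the first-order condition for a variational equilibrium of the zero-sum game with payoff $\varphi$ and shared constraint set $K$. The set $K$ is the intersection of its tangent half-spaces [18, Theorem 18.8]. Hence the hypothesis on the normal cone holds whenever $K$ is not a Cartesian product of two strategy sets.

The next example shows that obliqueness cannot be dropped, and that an arbitrarily small amount of it suffices.

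**Example 3.1** Let $K=\{x\in\mathbb R^3:x_3\ge0\}$, $g(x)=x$ and
$$\varphi^\infty(x)=-(3x_3^2-\|x\|^2)(3x_3^2-2\|x\|^2).$$
By Euler's identity, a nonzero solution of the recession problem would be a zero of $\varphi^\infty$. Such zeros lie in $\operatorname{int}K$ and are not critical points. So (H) holds.

- *The index is zero.* Let $f=\nabla\varphi^\infty+(-x_2,x_1,-1)^\top$. A solution must satisfy $f_1=f_2=0$, which forces $x_1=x_2=0$ by rotational symmetry. But then $f_3=-8x_3^3-1<0$. So there is no solution, and Theorem 3.1(i) applies.
- *Every gradient map with leading term $\nabla\varphi^\infty$ has a solution.* Otherwise some admissible field has no trapped orbit. The set $K$ is forward invariant under it, and Lemma 3.2 shows that $\varphi^\infty\to-\infty$ along every forward orbit in $K$. For large $\ell$, the set $\{x\in K:\varphi^\infty<-\ell\}$ is forward invariant. It is the union of two disjoint nonempty relatively open pieces, on which $3x_3^2<\|x\|^2$ and $3x_3^2>2\|x\|^2$, respectively. Sorting points by the piece that their orbits enter would disconnect $K$.
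- *A small rotation destroys this.* Let $B\ne I$ be a rotation about the $x_1$-axis through a sufficiently small angle. The recession problem of $B\nabla\varphi^\infty$ still has only the zero solution, and its index is still zero. By Corollary 3.2, VI$(B\nabla(\varphi^\infty+\psi),K)$ has no solution for some $\psi\in C_c^\infty(\mathbb R^3)$.

### 3.3 Results for Monotone Maps

We no longer fix $f^\infty$.

**Definition 3.3** A continuous map $f$ is *monotone with respect to $g$* on $K$ if
$$\langle f(x)-f(z),g(x)-g(z)\rangle\ge0\quad\forall x,z\in X.$$
It is *quasimonotone with respect to $g$* on $K$ if, for $x,z\in X$, the inequality $\langle f(z),g(x)-g(z)\rangle>0$ implies $\langle f(x),g(x)-g(z)\rangle\ge0$. It satisfies the *Harker–Pang condition* (cf. [23]) if $\{x\in X:\langle f(x),g(x)-y_0\rangle<0\}$ is bounded for some $y_0\in K$.

**Definition 3.4** The map $g$ is *open at $x$* if it maps every neighborhood of $x$ onto a neighborhood of $g(x)$. Let $\Sigma$ be the set of points of $\mathbb R^n$ that have no preimage at which $g$ is open. We say that $g$ *tears* $K$ if $\Sigma\cap\operatorname{int}K$ contains a nonempty smooth $(n-1)$-dimensional submanifold.

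**Theorem 3.4** *Let $g$ be weakly homogeneous and semialgebraic, with finite fibers and with $g^\infty$ vanishing only at $0$. Then the following are equivalent:*

(a) *$g$ does not tear $K$;*

(b) GVI$(f,g,K)$ *is solvable for every continuous $f$ that is quasimonotone with respect to $g$ on $K$ and satisfies the Harker–Pang condition;*

(c) SOL$(f,g,K)$ *is nonempty and compact for every weakly homogeneous $f$ that is monotone with respect to $g$ on $K$ and satisfies* SOL$(f^\infty,g^\infty,K^\infty)=\{0\}$.

*Proof* The map $g$ is proper and $\Sigma$ is semialgebraic. Fix strata as in Lemma 2.4. Then $g$ tears $K$ exactly when some stratum of dimension at least $n-1$ lies in $\Sigma$ and meets $\operatorname{int}K$.

(a)⇒(b). Suppose that there is no solution. Then $f$ has no zero in $X$, and we put $\bar f:=f/\|f\|$ there. Let $W:=\operatorname{int}K\setminus\Sigma$.

We first show that $\bar f$ is constant on $g^{-1}(y)$ for each $y\in W$. Let $x,z\in g^{-1}(y)$, with $g$ open at $x$, and let $\langle f(z),v\rangle>0$. There are $x_k\to x$ with $g(x_k)=y+t_kv\in K$ and $t_k>0$. Quasimonotonicity gives $\langle f(x_k),v\rangle\ge0$, so $\langle f(x),v\rangle\ge0$. As this holds for all such $v$, we get $\bar f(x)=\bar f(z)$. Denote the common value by $T(y)$. Since $g$ is proper, $T$ is continuous on $W$.

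Now let $y\in K$ be arbitrary. The set $\Sigma\cap\operatorname{int}K$ lies in a closed semialgebraic set of dimension at most $n-2$. Hence $W\cap(y+\mathbb B_\varepsilon)$ is nonempty and connected for every $\varepsilon>0$. The cluster set
$$\bigcap_{\varepsilon>0}\operatorname{cl}T\big(W\cap(y+\mathbb B_\varepsilon)\big)$$
is therefore nonempty and connected. By properness, it lies in the finite set $\bar f(g^{-1}(y))$. So it is a single point.

Thus $T$ extends continuously to $K$, with $T(y)\in\bar f(g^{-1}(y))$ for every $y\in K$. The Harker–Pang condition and Lemma 2.2 give a solution $y$ of VI$(T,K)$. A point $x\in g^{-1}(y)$ with $\bar f(x)=T(y)$ then solves the GVI, a contradiction.

(b)⇒(c). Applying (b) to $g-y$ with $y\in K$ shows that $X\ne\emptyset$. Fix $x_0\in X$ and put $y_0:=g(x_0)$. For $\varepsilon>0$, the map $f_\varepsilon:=f+\varepsilon(g-y_0)$ is monotone with respect to $g$, and on $X$
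$$\langle f_\varepsilon(x),g(x)-y_0\rangle\ge\|g(x)-y_0\|\,\big(\varepsilon\|g(x)-y_0\|-\|f(x_0)\|\big).$$
So $f_\varepsilon$ satisfies the Harker–Pang condition, and (b) gives a solution $x_\varepsilon$. The same inequality shows that $q_\varepsilon:=\varepsilon(g(x_\varepsilon)-y_0)$ has norm at most $\|f(x_0)\|$.

Since $x_\varepsilon\in\mathrm{SOL}(f+q_\varepsilon,g,K)$, Lemma 3.1 shows that the points $x_\varepsilon$ are bounded. Any cluster point as $\varepsilon\to0$ solves GVI$(f,g,K)$. Compactness also follows from Lemma 3.1.

(c)⇒(a). Suppose that $g$ tears $K$. We construct a map $f$, monotone with respect to $g$, with leading term $g^\infty$ and no solution. This contradicts (c), because SOL$(g^\infty,g^\infty,K^\infty)=\{0\}$.

If an open stratum in $\Sigma$ contains a point $y_0\in\operatorname{int}K$, then there are no sheets over it, and $f=g-y_0$ has no solution.

Otherwise an $(n-1)$-dimensional stratum $M\subseteq\Sigma$ meets $\operatorname{int}K$. Choose $y_0\in M\cap\operatorname{int}K$ outside the closures of the other strata of dimension less than $n$. Choose bounded open neighborhoods $O_x$ of the points $x\in g^{-1}(y_0)$ with disjoint closures. By properness, $y_0$ has an open neighborhood $O\subseteq K$ with $g^{-1}(O)\subseteq\bigcup_xO_x$.

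After shrinking $O$, we have $M\cap O=\{h=0\}$ for a smooth function $h$ on $O$ with $\nabla h\ne0$. We may also assume that the sets $O^\pm:=\{\pm h>0\}$ are connected and that each lies in an open stratum.

Each sheet over $O^+$ or $O^-$ is connected, so it lies in a single $O_x$. It tends to $x$ as its base point tends to $y_0$. Suppose that $O_x$ contained sheets over both $O^+$ and $O^-$. Then the image of any compact neighborhood of $x$ would be closed and would contain a dense subset of a neighborhood of $y_0$. So $g$ would be open at $x$, contrary to $y_0\in\Sigma$.

Hence there is a locally constant function $s:g^{-1}(O)\to\{\pm1\}$ with $s(z)\,h(g(z))\ge0$. Let $\zeta\ge0$ be smooth, compactly supported in $O$ and equal to $1$ near $y_0$. For small $\varepsilon>0$, the two functions
$$E_{\pm1}(y):=\tfrac12\|y-y_0\|^2\pm\varepsilon\,\zeta(y)h(y)$$
are convex. Their maximum $E=\frac12\|\cdot-y_0\|^2+\varepsilon|\zeta h|$ is convex and has the unique minimizer $y_0$.

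Define $f(z):=\nabla E_{s(z)}(g(z))$ on $g^{-1}(O)$, and $f(z):=g(z)-y_0$ elsewhere. Then $f$ is continuous, $f-g$ is bounded, and $f(z)\in\partial E(g(z))$ for all $z$. In particular, $f$ is monotone with respect to $g$.

If $z$ were a solution, then $g(z)$ would minimize $E$ on $K$. Thus $g(z)=y_0\in\operatorname{int}K$, and so $f(z)=0$. But $f(z)=\pm\varepsilon\nabla h(y_0)\ne0$. □

For most polynomial maps, the condition reduces to the weakest one possible.

**Corollary 3.3** *Let $g$ be a polynomial map of degree at least $2$ whose leading term has no nonzero complex root. For a matrix $B$, put $g_B(x):=g(x)+Bx$. There is a null set of matrices outside which the following holds for every $K$ with nonempty interior: properties* (b) *and* (c) *of Theorem 3.4 hold for $g_B$ if and only if $K\subseteq g_B(\mathbb R^n)$.*

*Proof* The complex fibers of $g_B$ have no points at infinity, so they are finite, and Theorem 3.4 applies. The inclusion is necessary, as the maps $f=g_B-y$ with $y\in K$ show.

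For sufficiency, we first bound the dimension of
$$Y:=\{(x,z,\xi):x\ne z,\ \|\xi\|=1,\ Dg(x)^\top\xi=Dg(z)^\top\xi\}.$$
The components of $g^\infty$ are linearly independent, because $n-1$ forms always have a nonzero common complex root. So the polynomial map $x\mapsto Dg(x)^\top\xi$ is never constant, and each $\xi$-slice of $Y$ has dimension at most $2n-1$.

By Bertini's theorem [7, Corollary III.10.9], the form $\langle\xi,g^\infty\rangle$ defines a nonsingular projective hypersurface for all $\xi$ outside a proper algebraic cone. For those $\xi$, the map $x\mapsto Dg(x)^\top\xi$ has finite fibers, and the slice has dimension at most $n$. Hence
$$\dim Y\le\max\{(n-2)+(2n-1),\ (n-1)+n\}=3n-3.$$

For a fixed triple in $Y$, the equations
$$g_B(x)=g_B(z),\qquad Dg_B(x)^\top\xi=0\tag{7}$$
prescribe $B(x-z)$ and $B^\top\xi$. They therefore confine $B$ to an affine space of dimension at most $(n-1)^2$. Since $3n-3+(n-1)^2=n^2+n-2$, for almost every $B$ the triples in $Y$ satisfying (7) form a set of dimension at most $n-2$.

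Fix such a $B$. Suppose that $K\subseteq g_B(\mathbb R^n)$ and that $g_B$ tears $K$. An open stratum in $\Sigma$ has no sheets, so some $(n-1)$-dimensional stratum $M\subseteq\Sigma$ meets $\operatorname{int}K$.

Every $y\in M\cap\operatorname{int}K$ has at least two preimages, since properness would make $g_B$ open at a unique preimage. All its preimages are critical points. On a nonempty open piece of $M$ we thus obtain two distinct $C^1$ semialgebraic sections $x(y)$ and $z(y)$. The images of $Dg_B$ at both points contain $T_yM$, and hence equal it.

Together with a unit normal $\xi(y)$ of $M$, these sections give an $(n-1)$-dimensional family of triples in $Y$ satisfying (7). This is a contradiction. □

**Example 3.2** Identify $\mathbb R^2$ with $\mathbb C$, let $K$ be the closed unit disc, and let $g_m(x):=(x_1^2+\mathrm ix_2^2)^m$. The real and imaginary parts of $g_m$ have no nonzero common complex root, and $g_m$ is surjective for $m\ge4$.

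The only chamber is $\{x_1^4+x_2^4<1\}$. Its index is zero, because $g_m$ is invariant under a reflection. By Theorem 3.1(i), some continuous $f$ has no solution. The existence theorems of [23] do not apply.

- For $m=5$, every $y\ne0$ has a preimage with $x_1x_2\ne0$, and $g_5$ is a local diffeomorphism there. So $\Sigma\subseteq\{0\}$. By Theorem 3.4, every continuous $f$ that is quasimonotone with respect to $g_5$ has a solution.
- For $m=4$, the preimages of a positive real number lie on the coordinate axes. Near each of them, $\operatorname{Im}g_4$ does not change sign. So $g_4$ tears $K$, and some $f$ that is monotone with respect to $g_4$ has no solution. In particular, the null set in Corollary 3.3 cannot be omitted.

## 4 Conclusions

We compared two structures on $f$ with the index condition for WHGVIs whose set $K$ has nonempty interior and whose recession problem has only the zero solution. Under the hypotheses of Theorem 3.2, a potential guarantees nothing beyond the indices of the chambers once each chamber has a single oblique point. In the smooth compact transversal case with $n\ge3$, the exceptions are exactly the normal chambers that are not products.

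Monotonicity with respect to $g$ does give more. For semialgebraic $g$ with finite fibers and a leading term vanishing only at zero, it guarantees solvability exactly when $g$ does not tear $K$, whatever the indices are.

Three cases are not settled here. The results on oblique points require $n\ge3$. Normal chambers that are unbounded or have corners are covered only by the dynamical criterion of Theorem 3.1. Theorem 3.4 does not treat maps with infinite fibers.

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Conley, C.: Isolated Invariant Sets and the Morse Index. American Mathematical Society, Providence (1978)
3. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
4. Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. **13**, 227–241 (2017)
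5. Gowda, M.S., Sossa, D.: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. Math. Program. **177**, 149–171 (2019)
6. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
7. Hartshorne, R.: Algebraic Geometry. Springer, New York (1977)
8. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
9. Kenderov, P.: Semi-continuity of set-valued monotone mappings. Fund. Math. **88**, 61–69 (1975)
10. László, S.: Some existence results of solutions for general variational inequalities. J. Optim. Theory Appl. **150**, 425–443 (2011)
11. Laudenbach, F., Sikorav, J.-C.: Hamiltonian disjunction and limits of Lagrangian submanifolds. Int. Math. Res. Not. **1994**(4), 161–168 (1994)
12. Luo, G.M.: Solvability and boundedness for general variational inequality problems. Bull. Korean Math. Soc. **50**, 589–599 (2013)
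13. Ma, X.X., Zheng, M.M., Huang, Z.-H.: A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities. SIAM J. Optim. **30**, 132–148 (2020)
14. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
15. Noor, M.A.: General variational inequalities. Appl. Math. Lett. **1**, 119–122 (1988)
16. Pang, J.-S., Yao, J.C.: On a generalization of a normal map and equation. SIAM J. Control Optim. **33**, 168–184 (1995)
17. Polterovich, L.: An obstacle to non-Lagrangian intersections. In: The Floer Memorial Volume, pp. 575–586. Birkhäuser, Basel (1995)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
19. Smith, G., Jalilzadeh, A.: Residual feedback for transformed-state equilibrium seeking via general variational inequalities. arXiv:2609.36286 (2026)
20. Sullivan, D.: Cycles for the dynamical study of foliated manifolds and complex manifolds. Invent. Math. **36**, 225–255 (1976)
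21. Wang, J., Huang, Z.-H., Xu, Y.: Existence and uniqueness of solutions of the generalized polynomial variational inequality. Optim. Lett. **14**, 1571–1582 (2020)
22. Wilson, F.W.: On the minimal sets of non-singular vector fields. Ann. Math. **84**, 529–536 (1966)
23. Zheng, M.-M., Huang, Z.-H., Bai, X.-L.: Nonemptiness and compactness of solution sets to weakly homogeneous generalized variational inequalities. J. Optim. Theory Appl. **189**, 919–937 (2021)
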